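# The posterior of hierarchically dependent mixture hazards via Poisson colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel mixtures of hierarchical completely random measures provide priors for the hazard rates of several related samples. Camerlenghi, Lijoi and Prünster showed that, given the data and suitable latent variables, the mixing measures keep their hierarchical form. We give a short proof of this theorem under the standing assumptions of the model: a diffuse base measure at the root, a kernel that is locally integrable in time, and proper lifetime densities. The survival likelihood is exchanged for a proportional likelihood of Poisson counts, and one colouring lemma is then applied at each of the two levels. The only tools are the marking and restriction theorems for Poisson processes. The marginal law of the data and of the latent partition is not needed in the proof and follows as a corollary.

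**Keywords:** Bayesian nonparametrics, completely random measures, hazard rate mixtures, hierarchical processes, marking theorem.

**AMS Classification:** 62F15; 62N02; 60G55; 60G57.

## 1 Introduction

Hierarchical priors let related samples share information through a common random measure, the best known example being the hierarchical Dirichlet process [13]. For survival data from $d$ samples, Camerlenghi, Lijoi and Prünster [4] proposed the hazard rates

$$\tilde h_\ell(t)=\int_{\mathbb Y}k(t;y)\,\tilde\mu_\ell(\mathrm dy),\qquad \ell=1,\dots,d, \tag{1}$$

where the $\tilde\mu_\ell$ are conditionally independent completely random measures (CRMs) whose common base measure $\tilde\mu_0$ is itself a CRM. Their main result [4, Theorem 7] identifies the posterior, given latent variables that play the roles of dishes and tables in a restaurant franchise. At both levels the Lévy intensity is exponentially tilted and finitely many independent jumps are added.

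The proof in [4] starts from the joint law of the data and the dishes. Moments of increments over infinitesimal sets are written as higher derivatives of Laplace transforms, expanded by Faà di Bruno's formula and reduced to their leading terms. The tables index the resulting sum. The posterior Laplace functional is then computed as a ratio and split into three factors, each of which is identified separately.

The proof given here rests on two observations. Let $G_x(y)=\int_0^xk(t;y)\,\mathrm dt$ and write $\mu(g)=\int g\,\mathrm d\mu$. First, the likelihood of a failure at time $x$, caused by a jump of size $s$ located at $y$, factorizes as

$$s\,k(x;y)\,\mathrm e^{-\tilde\mu_\ell(G_x)}=\frac{k(x;y)}{G_x(y)}\times s\,G_x(y)\,\mathrm e^{-\tilde\mu_\ell(G_x)}. \tag{2}$$

The first factor involves only variables on which we condition. The second is the probability that independent Poisson counts, one for each jump, equal one at the given jump and zero at all the others. Second, if the jumps of $\tilde\mu_\ell$ carry Poisson counts, then those with a non-zero count form Poisson counts on the jumps of $\tilde\mu_0$. The same elementary lemma therefore applies at both levels.

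Both observations have antecedents. The factorization (2) is the device used by Aitkin and Clayton [1] to fit parametric survival models as Poisson regressions, applied here to a single jump. Separating the observed from the unobserved jumps of a CRM is familiar for count data; see, e.g., [2]. For hierarchical CRMs with Poisson observations, the second observation was used by Pandey and Dukkipati [12] for marginal laws and by James, Lee and Pandey [9] for posteriors. The latter is the closest argument to ours, and Lemma 1 below is a version of its thinning step with rates that depend on the location. Our contribution is to reduce the survival problem exactly to this setting, and to colour the jumps so that the colours themselves record the tables and dishes. No partitions then have to be counted.

Mixture hazards for one sample go back to [7, 11]. Their posterior under a general CRM is due to James [8], whose calculus combines an exponential change of measure with a Palm disintegration indexed by partitions. One could also attack the hierarchical model by iterating that calculus, but our proof needs neither of its two components. For competing risks, Del Sole, Lijoi and Prünster [6] simplify the treatment of hierarchical CRMs by attaching a diffuse label to each jump and analysing the nested partition in the resulting augmented likelihood. Our tables are equivalent to their labels. This comparison is based on the main text of [6]; we have not consulted the proofs in its supplement. Different representations, which do without tables, are developed in [5] for normalized hierarchical CRMs and in [3] for infinitely divisible survival priors.

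Section 2 introduces hierarchical CRMs and the colouring lemma. Section 3 describes the survival model and its reduction to counts, and Section 4 states the posterior and the marginal law. All proofs are in the Appendix, and none uses a result of [4]. Numbered items of [4] refer to the authors' manuscript that includes the supplementary material.

## 2 Hierarchical random measures and their colourings

Let $\mathbb Y$ be a Polish space. We write $\tilde\mu\sim\mathrm{CRM}(\nu)$ if $\tilde\mu=\sum_h s_h\delta_{y_h}$, where the pairs $(s_h,y_h)$ are the points of a Poisson process on $(0,\infty)\times\mathbb Y$ with intensity $\nu$. These pairs are called the *jumps* of $\tilde\mu$. Different jumps may have the same location. The prior on $\tilde{\boldsymbol\mu}=(\tilde\mu_0,\tilde\mu_1,\dots,\tilde\mu_d)$ is

$$\begin{aligned}\tilde\mu_\ell\mid\tilde\mu_0&\overset{\text{ind}}{\sim}\mathrm{CRM}\big(\rho_\ell(s)\,\mathrm ds\,\tilde\mu_0(\mathrm dy)\big),\qquad \ell=1,\dots,d,\\ \tilde\mu_0&\sim\mathrm{CRM}\big(\rho_0(s)\,\mathrm ds\,c_0P_0(\mathrm dy)\big).\end{aligned} \tag{3}$$

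Here $c_0>0$, $P_0$ is a diffuse probability measure, and the non-negative functions $\rho_0,\dots,\rho_d$ satisfy $0<\int_0^\infty\min\{1,s\}\rho_\ell(s)\,\mathrm ds<\infty$. Almost surely, $\tilde\mu_0$ is finite and its jumps have distinct locations. Set

$$\psi^{(\ell)}(u)=\int_0^\infty(1-\mathrm e^{-su})\rho_\ell(s)\,\mathrm ds,\qquad \tau^{(\ell)}_q(u)=\int_0^\infty s^q\mathrm e^{-su}\rho_\ell(s)\,\mathrm ds.$$

For $q\ge1$ and $u>0$ we have $0<\tau_q^{(\ell)}(u)<\infty$, so that

$$f^{(\ell)}_{q,u}(s)=s^q\mathrm e^{-su}\rho_\ell(s)\big/\tau^{(\ell)}_q(u) \tag{4}$$

is a probability density.

The law of a Poisson process is determined by its intensity. We use two further textbook facts [10, Theorems 5.2 and 5.6]. They hold for every $\sigma$-finite intensity $\lambda$, with or without atoms, points being counted with multiplicity.

* *Restriction.* The restrictions of a Poisson process to countably many disjoint measurable sets are independent Poisson processes, whose intensities are the restrictions of $\lambda$.
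* *Marking.* If each point $z$ independently receives a mark drawn from a probability kernel $p(z,\cdot)$, the marked points form a Poisson process with intensity $\lambda(\mathrm dz)\,p(z,\mathrm dm)$.

**Definition 1.** Let $(g_a)$ be a countable family of non-negative measurable functions on $\mathbb Y$ whose sum $g$ is finite everywhere. A *colouring* of a CRM *at rates* $(g_a)$ gives each jump $(s,y)$ a vector $m=(m_a)$ of counts $m_a\sim\mathrm{Po}(s\,g_a(y))$, all counts being independent given the jumps. The vector $m$ is the *colour* of the jump.

The total $|m|=\sum_am_a$ is $\mathrm{Po}(s\,g(y))$ and hence finite, so colours range over a countable set.

**Lemma 1.** *Let $\ell\in\{0,\dots,d\}$ and let $\alpha$ be a finite measure on $\mathbb Y$, possibly with atoms. Colour $\tilde\mu\sim\mathrm{CRM}(\rho_\ell(s)\,\mathrm ds\,\alpha(\mathrm dy))$ at rates $(g_a)$. For $m\ne0$, let $\xi_m$ be the point process of the locations of the jumps of colour $m$.*

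(i) *The $\xi_m$ are independent Poisson processes with intensities $\gamma_m(y)\,\alpha(\mathrm dy)$, where*

$$\gamma_m=\tau^{(\ell)}_{|m|}(g)\prod_a\frac{g_a^{m_a}}{m_a!} \tag{5}$$

*on $\{g>0\}$ and $\gamma_m=0$ elsewhere. Moreover, $\sum_{m\neq0}\gamma_m=\psi^{(\ell)}(g)$.*

(ii) *Given all the $\xi_m$, the measure $\tilde\mu$ is distributed as a sum of independent terms: a CRM with intensity $\mathrm e^{-sg(y)}\rho_\ell(s)\,\mathrm ds\,\alpha(\mathrm dy)$ and, for each point $y$ of each $\xi_m$, a term $J\delta_y$ with $J\sim f^{(\ell)}_{|m|,g(y)}$.*

## 3 Mixture hazard rates and Poisson counts

### 3.1 The model and its latent variables

Number the subjects of all samples as $i=1,\dots,n$, and let $\ell(i)$ be the sample of subject $i$. The kernel $k$ is non-negative and measurable, with $G_t(y)=\int_0^tk(u;y)\,\mathrm du<\infty$ for all $t$ and $y$. Given $\tilde{\boldsymbol\mu}$, the lifetimes $\boldsymbol X=(X_1,\dots,X_n)$ are independent and $X_i$ has the hazard rate $\tilde h_{\ell(i)}$ in (1). For this to define a model, each function $t\mapsto\tilde h_\ell(t)\,\mathrm e^{-\tilde\mu_\ell(G_t)}$ must almost surely be a probability density, which we assume.

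A hazard rate is a sum over jumps, so each failure can be attributed to one jump $Z_i$ of $\tilde\mu_{\ell(i)}$. Given all the jumps, let the pairs $(X_i,Z_i)$ be independent with

$$\mathbb P\big[X_i\in\mathrm dx,\ Z_i=(s,y)\mid\text{jumps}\big]=s\,k(x;y)\,\mathrm e^{-\tilde\mu_{\ell(i)}(G_x)}\,\mathrm dx. \tag{6}$$

Let $Y_i$ be the location of $Z_i$ and $\boldsymbol Y=(Y_1,\dots,Y_n)$. Summing (6) over all jumps of $\tilde\mu_{\ell(i)}$ returns the density of $X_i$. Summing over those located at $y$ returns the $i$-th factor of the augmented likelihood [4, (24)].

The *tables* are the blocks of the partition $\mathcal T$ of $\{1,\dots,n\}$ that groups subjects attributed to the same jump of the same $\tilde\mu_\ell$. The members of a table $B$ share a sample $\ell(B)$ and a location $Y_B$. The *dishes* $Y_1^*,\dots,Y_r^*$ are the distinct values in $\boldsymbol Y$, in order of appearance, and $b_j$ is the number of tables with $Y_B=Y_j^*$. In [4], the numbers $|B|$ and $b_j$ are denoted by $q_{\ell,j,t}$ and $i_{\bullet j}$.

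### 3.2 A counting experiment

Fix $\boldsymbol x\in(0,\infty)^n$ and define the following finite functions on $\mathbb Y$:

$$g_i=G_{x_i},\qquad K_\ell=\sum_{i:\,\ell(i)=\ell}g_i\quad(\ell=1,\dots,d),\qquad K_0=\sum_{\ell=1}^d\psi^{(\ell)}(K_\ell). \tag{7}$$

Under a new probability $\mathbb P_{\boldsymbol x}$, draw the jumps from the prior (3) and, independently for $\ell=1,\dots,d$, colour $\tilde\mu_\ell$ at rates $(g_i:\ell(i)=\ell)$. Each subject thus has a count at every jump of its own sample.

Let $A$ be the event that the counts of each subject add up to exactly one. On $A$, let $Z_i$ be the jump at which subject $i$ has count one, and define $\boldsymbol Y$ and $\mathcal T$ from the $Z_i$ as before. Finally, put

$$w_{\boldsymbol x}(\boldsymbol y)=\prod_{i=1}^n\frac{k(x_i;y_i)}{g_i(y_i)},$$

with value $0$ if a denominator vanishes.

**Lemma 2.** *For every non-negative measurable function $F$,*

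$$\mathbb E\big[F(\boldsymbol X,\boldsymbol Y,\mathcal T,\tilde{\boldsymbol\mu})\big]=\int_{(0,\infty)^n}\mathbb E_{\boldsymbol x}\big[\mathbb 1_A\,w_{\boldsymbol x}(\boldsymbol Y)\,F(\boldsymbol x,\boldsymbol Y,\mathcal T,\tilde{\boldsymbol\mu})\big]\,\mathrm d\boldsymbol x. \tag{8}$$

The weight $w_{\boldsymbol x}(\boldsymbol Y)$ does not involve $\tilde{\boldsymbol\mu}$. The posterior can therefore be found under $\mathbb P_{\boldsymbol x}$, where the functions in (7) are deterministic.

## 4 Bayesian inference

### 4.1 The posterior distribution

The following is Theorem 7 of [4], stated jointly with the posterior of the root $\tilde\mu_0$. The Lévy densities $\rho_\ell$ may differ across samples.

**Theorem 1.** *Assume the prior (3) and the model of Section 3.1, and evaluate $K_0,\dots,K_d$ at $\boldsymbol x=\boldsymbol X$. Given $(\boldsymbol X,\boldsymbol Y,\mathcal T)$, the vector $\tilde{\boldsymbol\mu}$ is distributed as*

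$$\Big(\tilde\mu_0^*,\ \ \tilde\mu_1^*+\sum_{B\in\mathcal T:\,\ell(B)=1}J_B\delta_{Y_B},\ \dots,\ \tilde\mu_d^*+\sum_{B\in\mathcal T:\,\ell(B)=d}J_B\delta_{Y_B}\Big), \tag{9}$$

*where $\tilde\mu_0^*=\eta_0^*+\sum_{j=1}^rI_j\delta_{Y_j^*}$ and*

(i) *$\eta_0^*$, the $I_j$ and the $J_B$ are mutually independent, with*

$$\eta_0^*\sim\mathrm{CRM}\big(\mathrm e^{-sK_0(y)}\rho_0(s)\,\mathrm ds\,c_0P_0(\mathrm dy)\big),\qquad I_j\sim f^{(0)}_{b_j,\,K_0(Y_j^*)},\qquad J_B\sim f^{(\ell(B))}_{|B|,\,K_{\ell(B)}(Y_B)};$$

(ii) *given all the elements in* (i)*, the measures $\tilde\mu_1^*,\dots,\tilde\mu_d^*$ are independent, with*

$$\tilde\mu_\ell^*\sim\mathrm{CRM}\big(\mathrm e^{-sK_\ell(y)}\rho_\ell(s)\,\mathrm ds\,\tilde\mu_0^*(\mathrm dy)\big).$$

By Lemma 2, $G_{X_i}(Y_i)>0$ almost surely for every $i$, so the densities in (i) are well defined.

The proof shows why the two levels are updated in the same way. In each case $s^q\mathrm e^{-su}$ is, up to a factor free of $s$, the probability that a $\mathrm{Po}(su)$ variable equals $q$. At the lower level $q$ is the number of subjects at a table, and at the upper level it is the number of tables serving a dish. The tilted intensities correspond to $q=0$.

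**Remark 1.** The last sentence of [4, Theorem 7] also lists $(\tilde\mu_1^*,\dots,\tilde\mu_d^*)$ among the mutually independent elements. It has to be read as in (i)–(ii), which is the law described by the Laplace functional [4, (58)]. Literal independence is incompatible with the definition of $\tilde\mu_\ell^*$, since, with $u=K_\ell(Y_j^*)$,

$$\mathbb E\big[\mathrm e^{-\tilde\mu_\ell^*(\{Y_j^*\})}\mid I_j\big]=\exp\big\{-I_j\,[\psi^{(\ell)}(u+1)-\psi^{(\ell)}(u)]\big\}$$

is not constant in $I_j$.

**Remark 2.** Covariates and independent right censoring need only small changes. The proofs never use the fact that subjects share a kernel. Hence $k$ may be replaced by subject-specific kernels that meet the conditions of Section 3.1, such as $\mathrm e^{\boldsymbol\beta_{\ell(i)}\cdot\boldsymbol z_i}k$ with given coefficients.

For censoring, condition on the censoring times and fix the set of censored subjects. A subject censored at $x_i$ contributes the factor $\mathrm e^{-\tilde\mu_{\ell(i)}(g_i)}$, which is the probability that all its counts vanish. Require this in $A$, omit the subject from $w_{\boldsymbol x}$, and integrate in (8) only over the uncensored lifetimes, each up to its censoring time. Theorem 1 then holds with the same proof. Censored subjects enter the functions $K_\ell$ but belong to no table.

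### 4.2 The partition structure

In [4] the tables are specified through their joint law with the data and the dishes. The next result confirms that our tables have that law.

**Corollary 1.** *Under the assumptions of Theorem 1, fix a partition of $\{1,\dots,n\}$ into blocks that each lie within one sample. Divide its blocks into non-empty classes $D_1,\dots,D_r$, ordered by their smallest subjects. Consider the event that these blocks are the tables and that $D_j$ is the set of tables serving $Y_j^*$, for each $j$. Restricted to this event, the law of $(\boldsymbol X,Y_1^*,\dots,Y_r^*)$ has density*

$$c_0^r\,\mathrm e^{-c_0\int\psi^{(0)}(K_0)\,\mathrm dP_0}\prod_{j=1}^r\bigg[\tau^{(0)}_{|D_j|}\big(K_0(y_j)\big)\prod_{B\in D_j}\Big\{\tau^{(\ell(B))}_{|B|}\big(K_{\ell(B)}(y_j)\big)\prod_{i\in B}k(x_i;y_j)\Big\}\bigg] \tag{10}$$

*with respect to $\mathrm d\boldsymbol x\,P_0(\mathrm dy_1)\cdots P_0(\mathrm dy_r)$, where $0\cdot\infty=0$.*

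If each table is given an independent label drawn from $P_0$, then (10) becomes [4, (26)]. Such labels carry no further information about $\tilde{\boldsymbol\mu}$. Conditioning on $\mathcal T$ in Theorem 1 is thus equivalent to conditioning on the label vector $\boldsymbol T$ of [4].

## A Proofs

### A.1 Proof of Lemma 1

A jump $(s,y)$ receives colour $m$ with probability

$$p_m(s,y)=s^{|m|}\,\mathrm e^{-sg(y)}\prod_a\frac{g_a(y)^{m_a}}{m_a!}.$$

By marking and restriction, the jumps of the different colours form independent Poisson processes with intensities $p_m(s,y)\rho_\ell(s)\,\mathrm ds\,\alpha(\mathrm dy)$. Colour $0$ gives the CRM in (ii). For $m\neq0$, by (4) and (5), the intensity equals

$$\gamma_m(y)\,\alpha(\mathrm dy)\times f^{(\ell)}_{|m|,g(y)}(s)\,\mathrm ds.$$

By marking again, a Poisson process with this intensity is obtained by drawing its locations as a Poisson process with intensity $\gamma_m\alpha$, and then giving each location $y$ an independent size with density $f^{(\ell)}_{|m|,g(y)}$. This proves (ii) and the first claim in (i). For the second claim, integrate $\sum_{m\ne0}p_m(s,y)=1-\mathrm e^{-sg(y)}$ against $\rho_\ell(s)\,\mathrm ds$. □

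### A.2 Proof of Lemma 2

The jumps have the same law under $\mathbb P$ and under every $\mathbb P_{\boldsymbol x}$, so by Tonelli's theorem it suffices to prove (8) conditionally on them. Under $\mathbb P_{\boldsymbol x}$ the subjects are then independent. Subject $i$ has count one at the jump $(s,y)$, and zero at all other jumps, with probability

$$s\,g_i(y)\,\mathrm e^{-\tilde\mu_{\ell(i)}(g_i)}.$$

Multiplication by the $i$-th factor of $w_{\boldsymbol x}$ turns this into the density in (6), unless $G_{x_i}(y)=0<k(x_i;y)$. For each $y$ this exception concerns a Lebesgue null set of $x_i$, because $k(\cdot\,;y)$ vanishes almost everywhere on the interval where its primitive is zero. Now take the product over $i$, multiply by $F$, integrate over $\boldsymbol x$ and sum over the countably many values of $(Z_1,\dots,Z_n)$. □

### A.3 Proof of Theorem 1

Fix $\boldsymbol x$. The first two steps take place under $\mathbb P_{\boldsymbol x}$.

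*The lower level.* Given $\tilde\mu_0$, the $d$ coloured CRMs are independent, and Lemma 1 applies to the $\ell$-th with $\alpha=\tilde\mu_0$ and $g=K_\ell$. Write $\xi_{\ell,m}$ and $\gamma_{\ell,m}$ for the resulting processes and functions, and let $\xi$ be the family of all the $\xi_{\ell,m}$.

The total count of subject $i$ is $\sum_{m\ne0}m_i\,\xi_{\ell(i),m}(\mathbb Y)$, so $A$ is determined by $\xi$. On $A$, the colour of the jump shared by a table $B$ is the indicator vector $\mathbf 1_B$, and all remaining jumps have colour $0$. That is,

$$\xi_{\ell(B),\mathbf 1_B}=\delta_{Y_B}\quad\text{for }B\in\mathcal T,\qquad\text{and all other }\xi_{\ell,m}\text{ vanish.} \tag{11}$$

Hence, on $A$, the family $\xi$ and the pair $(\boldsymbol Y,\mathcal T)$ determine each other.

By Lemma 1(ii), on $A$ and given $(\xi,\tilde\mu_0)$, the measures $\tilde\mu_1,\dots,\tilde\mu_d$ are independent. Each $\tilde\mu_\ell$ is distributed as a CRM with intensity $\mathrm e^{-sK_\ell(y)}\rho_\ell(s)\,\mathrm ds\,\tilde\mu_0(\mathrm dy)$ plus independent terms $J_B\delta_{Y_B}$, one for each table of sample $\ell$. The $J_B$ have the stated densities, which do not involve $\tilde\mu_0$.

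*The upper level.* By Lemma 1(i), given $\tilde\mu_0$, the $\xi_{\ell,m}$ are independent Poisson processes with intensities $\gamma_{\ell,m}\,\tilde\mu_0$. They are therefore carried by the locations of the jumps $(s,y)$ of $\tilde\mu_0$. These locations are distinct, so the counts

$$\xi_{\ell,m}(\{y\})\sim\mathrm{Po}\big(s\,\gamma_{\ell,m}(y)\big)$$

are all independent. In other words, *$\xi$ is a colouring of $\tilde\mu_0$ at rates $(\gamma_{\ell,m})$*. By Lemma 1(i), the rates add up to $\sum_{\ell=1}^d\psi^{(\ell)}(K_\ell)=K_0$.

Knowing $\xi$ is the same as knowing, for each non-zero colour, the locations of the jumps of $\tilde\mu_0$ with that colour. On $A$, by (11), these locations are $Y_1^*,\dots,Y_r^*$, and the colour at $Y_j^*$ has total $b_j$. Apply Lemma 1(ii) with $\ell=0$, $\alpha=c_0P_0$ and $g=K_0$. It shows that, on $A$ and given $\xi$, the root $\tilde\mu_0$ is distributed as $\eta_0^*+\sum_jI_j\delta_{Y_j^*}$, with independent terms having the stated laws.

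*Return to the lifetimes.* Let $\Pi(\,\cdot\mid\boldsymbol x,\boldsymbol Y,\mathcal T)$ denote the law of (9), with the $K_\ell$ evaluated at $\boldsymbol x$. The two steps together give

$$\mathbb P_{\boldsymbol x}[\tilde{\boldsymbol\mu}\in C\mid\xi]=\Pi(C\mid\boldsymbol x,\boldsymbol Y,\mathcal T)\qquad\text{a.s. on }A,$$

for every measurable set $C$. For measurable $H\ge0$, the variable $\mathbb 1_A\,w_{\boldsymbol x}(\boldsymbol Y)H(\boldsymbol x,\boldsymbol Y,\mathcal T)$ is a function of $\xi$. Using Lemma 2, conditioning on $\xi$, and using Lemma 2 once more, we obtain

$$\begin{aligned}\mathbb E\big[H(\boldsymbol X,\boldsymbol Y,\mathcal T)\,\mathbb 1_C(\tilde{\boldsymbol\mu})\big]&=\int\mathbb E_{\boldsymbol x}\big[\mathbb 1_A\,w_{\boldsymbol x}(\boldsymbol Y)\,H(\boldsymbol x,\boldsymbol Y,\mathcal T)\,\Pi(C\mid\boldsymbol x,\boldsymbol Y,\mathcal T)\big]\,\mathrm d\boldsymbol x\\&=\mathbb E\big[H(\boldsymbol X,\boldsymbol Y,\mathcal T)\,\Pi(C\mid\boldsymbol X,\boldsymbol Y,\mathcal T)\big].\end{aligned}$$

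Thus $\Pi$ is the conditional distribution of $\tilde{\boldsymbol\mu}$ given $(\boldsymbol X,\boldsymbol Y,\mathcal T)$. □

### A.4 Proof of Corollary 1

Work under $\mathbb P_{\boldsymbol x}$, with the colouring of $\tilde\mu_0$ found in Section A.3. Let $v_j$ be the indicator vector of the set $\{(\ell(B),\mathbf 1_B):B\in D_j\}$. By (11), $A$ occurs with the prescribed tables and classes if and only if each of the distinct colours $v_1,\dots,v_r$ is carried by exactly one jump of $\tilde\mu_0$ and no other non-zero colour appears. The jump of colour $v_j$ is then located at $Y_j^*$.

A Poisson process on $\mathbb Y$ with intensity $\lambda$ is empty with probability $\mathrm e^{-\lambda(\mathbb Y)}$. It consists of a single point, lying in $\mathrm dy$, with probability $\mathrm e^{-\lambda(\mathbb Y)}\lambda(\mathrm dy)$. By Lemma 1(i), the event above, with $Y_j^*\in\mathrm dy_j$ for each $j$, therefore has probability

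$$\mathrm e^{-c_0\int\psi^{(0)}(K_0)\,\mathrm dP_0}\prod_{j=1}^r\Big[\tau^{(0)}_{|D_j|}\big(K_0(y_j)\big)\prod_{B\in D_j}\gamma_{\ell(B),\mathbf 1_B}(y_j)\Big]c_0P_0(\mathrm dy_j).$$

By (5), $\gamma_{\ell,\mathbf 1_B}=\tau^{(\ell)}_{|B|}(K_\ell)\prod_{i\in B}g_i$. Multiplication by $w_{\boldsymbol x}$ replaces each $g_i(y_j)$ by $k(x_i;y_j)$, outside the null set discussed in Section A.2. Lemma 2 now gives (10). □
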